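\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\Wi}{\mathbf{W}_{\mathrm{irr}}}
\newcommand{\Wr}{\mathbf{W}_{\mathrm{rel}}}

\title{SGD Learns the Support in the First Layer\\ of Nonlinear Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments suggest that mini-batch SGD, unlike gradient descent (GD), erases the first-layer weights attached to irrelevant inputs without any weight decay. We prove this for nonlinear networks of any depth with a wide first layer, trained from a random initialization on almost any target with noisy labels, when the irrelevant inputs range over a rich symmetric set. We require that weights do not explode and gradients do not vanish, and we verify this for a family of fully trained networks of every depth. The effect takes a number of steps proportional to $b/\eta^2$ (batch size over squared step size). Its cause is that SGD makes the first layer globally flattest among all layers that send the same signal to the rest of the network. For two layers the dataset needs no symmetry: SGD learns multi-index targets, and their support, from any $n\gg d$ random inputs in dimension $d$. From the same large initialization, GD fails with any polynomial number of them.
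\end{abstract}

\section{Introduction}

\subsection{The problem}
A target function often depends on a few input directions, called its support. Beneventano, Pinto and Poggio \cite{bpp} observed that GD and mini-batch SGD fit such a target equally well but build different networks. After SGD, the first-layer weights outside the support are close to zero. After GD they are not. They attributed the difference to a second, slower phase of training, driven by the oscillations of SGD.

Their convergence statements concern diagonal networks. They also explain why the argument breaks for nonlinear activations: a training step can enlarge the irrelevant weights, and neurons that read irrelevant inputs can cancel each other downstream. The main question is therefore left open. \emph{Does SGD alone make the first layer of a deep nonlinear network identify the support?}

\subsection{Our contribution}
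We give a positive answer in the limit of small step size and wide first layer. The first layer consists of leaky ReLUs whose corner is rounded at an arbitrarily small scale. It is followed by an arbitrary analytic network, and all layers are trained.

\paragraph{Any depth.} Theorem \ref{theo:deep} shows that SGD drives the irrelevant first-layer weights to zero, for almost every target, while GD does not. The theorem assumes that weights do not explode and gradients do not vanish. Proposition \ref{prop:bounded} verifies this for two-layer networks, three-layer perceptrons, and orthogonal networks of every depth.

\paragraph{Few examples.} Theorem \ref{theo:samples} shows that a two-layer network trained by SGD recovers both the target and its support from $n\gg d$ random inputs. There is no condition on the information exponent of the target. Proposition \ref{prop:GD} shows that no polynomial sample size suffices for GD from a large initialization.

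\paragraph{The mechanism.} Both results follow from Theorem \ref{theo:optimal}. Training converges, and in the limit the first layer solves a convex problem to global optimality, although the network as a whole is not convex in any sense that we use.

\subsection{Background}
\paragraph{SGD reduces sharpness.}
With noisy labels, SGD drifts along the manifold of minima and decreases the trace of the Hessian \cite{blanc,damian,lwa}. Related expansions hold without replacement \cite{smith,ben}. These results describe the motion, and leave open where it ends. The endpoint is known for diagonal linear networks \cite{haochen,lwa}. It is also known for two-layer networks with a fixed second layer, special activations and linearly independent inputs, so $n\le d$ \cite{gatmiry}; that paper asks for which networks convergence is global. Two-layer linear networks are studied in \cite{zhang}. For smooth models and sampling with replacement, our Lemma \ref{lem:sgd} is the limit theorem of \cite{lwa}, which builds on \cite{katz}. We prove the version we need.

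\paragraph{Finding the support.}
Explicit penalties are known to adapt to the support. This holds for the variation norm \cite{bach}, and for two-layer SGD with sufficiently strong weight decay \cite{mousavi}. Flatness controls the path norm of bias-free two-layer ReLU networks \cite{wusu,wen}. Wen, Li and Ma \cite{wen} also show that flattest networks with a simplified batch normalization find the support of XOR, and that with biases a flattest ReLU network can memorize. These results on flatness concern minimizers and do not show that training reaches them.

\paragraph{Wide networks.}
Lemma \ref{lem:escape} is the escape argument of Chizat and Bach \cite{cb}. Their global convergence theorem, like its recent extension \cite{petit}, assumes that the dynamics converges. Here convergence is proved. The fact that an infinitely wide layer inherits the symmetries of the data is used in \cite{abbe,hajjar}. Our negative result for GD combines lazy training \cite{lazy} with a standard dimension count for kernel methods \cite{gmmm,hsu}.

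\section{Identification of the support at any depth}
\label{sec:setting}

\paragraph{The network.}
Write an input as $x=(u,z)\in\R^r\times\R^{d-r}$, with $u$ relevant and $z$ irrelevant, and let $\bar x=(x,1)$. Let $\sigma(t)=\max\{t,\beta t\}$ with $\beta\in[-1,1)$ and $\beta\ne0$. For $s\ge0$ define
\[
\sigma_s(t)=\tfrac{15}{16}\int_{-1}^1\sigma(t-sv)(1-v^2)^2\,dv ,
\]
so that $\sigma_s(t)=\sigma(t)$ for $|t|\ge s$. Fix any $\rho>0$. A first-layer neuron is a pair $\theta=(a,w)$, with outgoing weights $a\in\R^q$ and incoming weights $w=(w_u,w_z,w_0)\in\R^{d+1}$. The network is
\begin{equation}
\label{eq:net}
f(x)=g\big(\psi,h(x)\big),\qquad h(x)=\sum_{i=1}^m\varphi(\theta_i,x),\qquad
\varphi(\theta,x)=a\,\sigma_{\rho|a|}(w\cdot\bar x).
\end{equation}
This rounding of the corner keeps a neuron $2$-homogeneous in its weights. The \emph{head} $g$, with parameters $\psi$, is any real-analytic function. It can be a network of any depth built from tanh, GELU, softplus, attention and skip connections. Two-layer networks are the case $q=1$, $g=h$. We write $\|\Wi\|^2=\sum_i|w_{i,z}|^2$ and $\|\Wr\|^2=\sum_i|w_{i,u}|^2$.

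\paragraph{Training.}
We start from a fixed $\psi_0$ and independent $\theta_i\sim\mathcal N(0,\alpha^2I/m)$. Following the experiments of \cite{bpp}, each of $n$ distinct inputs $x_j$ appears twice in the dataset, here with labels $y_j+\epsilon$ and $y_j-\epsilon$ for a fixed $\epsilon>0$. The loss of an example is half its squared error. We run plain SGD on all parameters, with step size $\eta$ and batch size $b$. Batches are drawn either with replacement, or without replacement with a new shuffle in each epoch. In the latter case $b$ is a proper divisor of $2n$. Set
\[
\kappa=\frac{\eta^2\epsilon^2}{4b}\quad\text{with replacement},\qquad
\kappa=\frac{\eta^2\epsilon^2}{4b}\cdot\frac{2n-b}{2n-1}\quad\text{without}.
\]
Sampling with replacement is the same as online SGD with fresh label noise on the inputs $x_j$.

\paragraph{Wide networks.}
A \emph{state} is a pair $\vt=(\psi,\Theta)$, where $\Theta$ is a square-integrable random neuron on a fixed atomless probability space. It computes $h(x)=\E\varphi(\Theta,x)$. States form a Hilbert space. A network of width $m$ is the state in which $\Theta$ is uniform on the points $\sqrt m\,\theta_i$. This identification preserves norms and gradients, and $\|\Wi\|^2=\E|w_z|^2$.

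Let $F=(f(x_j))_{j\le n}$ and $e=F-y$. Let $J$ be the derivative of $F$, $K=JJ^*$, and $S=\frac1n\operatorname{tr}K$. When $e=0$, the \emph{sharpness} $S$ is the trace of the Hessian of the loss. The two phases of training will be described by the flows
\begin{align}
\dot\vt&=-\tfrac1nJ^*e, &&\vt(0)=(\psi_0,\Theta_0),\quad\Theta_0\sim\mathcal N(0,\alpha^2I),\label{eq:fast}\\
\dot\vt&=-G,\qquad G=\nabla S-J^*p, &&p=K^{-1}J\nabla S.\label{eq:slow}
\end{align}
The second starts at the limit of the first. We will show that this limit exists. Write $h_j=h(x_j)$, and let $\delta_j=\nabla_hg(\psi,h_j)$ be the gradient that the head passes back to the first layer.

\begin{assumption}[No exploding weights, no vanishing gradients]
\label{ass:bounded}
Along \eqref{eq:fast} and along the maximal solution of \eqref{eq:slow}, the state is bounded and $\min_j|\delta_j|$ is bounded away from zero. Parameters that are angles are counted modulo $2\pi$.
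\end{assumption}

Let $\operatorname{dist}$ be the Euclidean distance in $\psi$ plus the $2$-Wasserstein distance between the laws of $\Theta$. Predictions and $\|\Wi\|$ are continuous for this distance. We say that \emph{SGD converges to} $\vt^{\rm SGD}$ if its iterates $\vt_k$ satisfy, for every $c>0$,
\[
\lim_{\tau\to\infty}\ \limsup_{m\to\infty}\ \limsup_{\eta\to0}\
\mathbb P\Big(\operatorname{dist}\big(\vt_{\lfloor\tau/\kappa\rfloor},\vt^{\rm SGD}\big)>c\Big)=0 .
\]
Thus any accuracy is reached at a finite width, in $O(1/\kappa)$ steps. For full-batch GD we use the same definition with $\lim_{k\to\infty}\vt_k$ in place of $\vt_{\lfloor\tau/\kappa\rfloor}$.

\begin{assumption}[Irrelevant inputs]
\label{ass:data}
The inputs form a product $\mathcal U\times\mathcal Z$ and $y=f^*(u)$. Here $\mathcal U\subset\R^r$ is any set of $n_0$ points, and $\mathcal Z\subset\R^{d-r}$ is an orbit of a finite group of orthogonal maps.
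\end{assumption}

Call $\mathcal Z$ \emph{rich} if every nonzero linear form takes more than $24n_0+12$ values on it.

\begin{theorem}
\label{theo:deep}
Let Assumption \ref{ass:data} hold with $\mathcal Z$ rich, and let $g$ be any head. For almost every target $f^*\in\R^{\mathcal U}$ and every $(\alpha,\psi_0)$ satisfying Assumption \ref{ass:bounded}, GD and SGD both converge to states that fit $f^*$ exactly. In these states
\[
\|\Wi\|>0\quad\text{for GD},\qquad\qquad\|\Wi\|=0\quad\text{for SGD}.
\]
\end{theorem}

One rich example is a vector of independent phases $(\cos\chi_k,\sin\chi_k)$, each uniform on a regular grid of more than $48n_0+24$ angles. Another is a random signed shuffle of a fixed background whose entries have distinct nonzero magnitudes. The values of a nonzero linear form then have at least $d-r$ distinct positive differences, so this set is rich in high dimension. The hypercube is not rich. For it, the proof shows that each neuron keeps at most $24n_0+11$ nonzero irrelevant weights, whatever $d$ is.

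\begin{proposition}
\label{prop:bounded}
Suppose that the $\bar x_j$ span $\R^{d+1}$, that $y$ is not constant, and that $\beta<0$ or $q=1$. Assumption \ref{ass:bounded} holds for all large $\alpha$ in the following cases.
\begin{enumerate}
\item[(i)] The network has two layers.
\item[(ii)] The head is $g=v\cdot N(h)$, where $v$ is trained from $v_0\neq0$. The singular values of the Jacobian of $N:\R^q\to\R^q$ lie in a fixed compact subset of $(0,\infty)$, and the trained parameters of $N$, if any, are angles.
\end{enumerate}
\end{proposition}

Case (ii) includes three-layer perceptrons with a leaky softplus second activation. It includes networks of any depth that alternate this activation with orthogonal matrices trained through their rotation angles. It also includes frozen invertible residual networks with contractive analytic blocks.

\section{Random data: only SGD finds the support}
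\label{sec:samples}

Under Assumption \ref{ass:data}, GD and SGD make the same predictions and differ in their weights. On a small random sample they also differ in what they learn. In this section the network has two layers, $\beta\in(0,1)$, and the inputs are independent and uniform on the sphere of radius $\sqrt d$. The target is any fixed nonconstant function
\begin{equation}
\label{eq:target}
f^*(u)=\int_{\mathbb S^r}\sigma\big(\omega\cdot(u,1)\big)\,d\nu^*(\omega),
\end{equation}
with $\nu^*$ a finite signed measure. This class contains every one-hidden-layer ReLU network in $u$, so it is dense in Gaussian $L^2(\R^r)$. The algorithms are rotation equivariant, so they do not know which subspace is relevant.

\subsection{SGD needs little more than $d$ examples}

\begin{theorem}
\label{theo:samples}
Let $d\to\infty$ and $n/d\to\infty$. There is $\rho_0>0$, depending on the inputs only through their Gram matrix, such that the following holds with probability tending to one. For every $\rho\le\rho_0$, almost every $y$ with $\max_j|y_j-f^*(u_j)|\le\rho_0$, and all large $\alpha$, SGD converges to a state with
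\[
\E_x\big(f(x)-f^*(u)\big)^2=o(1)\qquad\text{and}\qquad\frac{\|\Wi\|}{\|\Wr\|}=o(1).
\]
Both bounds are uniform in $\rho$, $y$ and $\alpha$.
\end{theorem}

\subsection{GD needs more than any polynomial}
Let $D_k$ be the dimension of the space of spherical harmonics of degree $k$, which is of order $d^k$. Let $f^*_{\ge k}$ be the projection of $f^*$ on the harmonics of degree at least $k$.

\begin{proposition}
\label{prop:GD}
Let $\rho$ depend only on the Gram matrix of the inputs, and let $y$ be arbitrary. As $\alpha\to\infty$, the limit of GD satisfies $\|\Wi\|^2/\|\Wr\|^2\to(d-r)/r$. Moreover, for every $k$,
\[
\E_{x_1,\dots,x_n}\ \liminf_{\alpha\to\infty}\ \E_x\big(f(x)-f^*(u)\big)^2\ \ge\ \Big(1-\frac n{D_k}\Big)\|f^*_{\ge k}\|_{L^2}^2 .
\]
If $f^*$ is not affine, the right side stays bounded away from zero as $d\to\infty$ with $n=o(d^k)$.
\end{proposition}

\section{The reason is global optimality of the first layer}

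Write $\varphi_j=\varphi(\cdot,x_j)$. The sharpness splits as
\begin{equation}
\label{eq:split}
S=\frac1n\sum_j|\nabla_\psi g(\psi,h_j)|^2+\E R(\Theta),\qquad
R(\theta)=\frac1n\sum_j|D\varphi_j(\theta)^\top\delta_j|^2 .
\end{equation}
Once the head and the signals $h_j$ are fixed, so are the $\delta_j$. Minimizing $S$ over first layers is then a linear program in the law of $\Theta$. The next theorem says that SGD solves this program.

Let $\Gamma$ be a finite group of orthogonal maps of $\R^d$ that permute the inputs. It may be trivial. It acts on neurons through $(w_u,w_z)$. Let $Y\subseteq\R^n$ be the space of vectors that are constant on its orbits.

\begin{theorem}
\label{theo:optimal}
For any inputs, any head, almost every $y\in Y$, and every $(\alpha,\psi_0)$ satisfying Assumption \ref{ass:bounded}, the following hold.
\begin{enumerate}
\item[(i)] GD converges to a state with $F=y$ in which the law of $\Theta$ has full support.
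\item[(ii)] SGD converges to a state with $F=y$, all $\delta_j\ne0$, and a $\Gamma$-invariant law. In this state there are vectors $\pi_j\in\R^q$, constant on orbits, such that
\[
U(\theta):=R(\theta)-\sum_j\pi_j\cdot\varphi_j(\theta)\ \ge\ 0\quad\text{for all }\theta,\qquad U(\Theta)=0\quad\text{almost surely}.
\]
\end{enumerate}
Consequently, with the head found by SGD, no first layer of any width produces the same signals $h_j$ with smaller sharpness.
\end{theorem}

For the last claim, any such layer $\Theta'$ has $\E R(\Theta')\ge\sum_j\pi_j\cdot h_j=\E R(\Theta)$. For two layers $h_j=y_j$, so the limit is a flattest interpolating network.

\paragraph{Phase 1: Fitting.}
For $O(1/\eta)$ steps both algorithms follow \eqref{eq:fast}. The residual decays exponentially, so the space of neurons is deformed by a bounded amount. Every open set of neurons remains populated, including those that read irrelevant inputs. GD stops here.

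\paragraph{Phase 2: Selecting neurons.}
On the scale of $1/\kappa$ steps SGD follows \eqref{eq:slow}. Each neuron descends a homogeneous potential, equal to its sharpness minus a reward for the signal it provides. If the limiting potential were negative somewhere, the neurons left there by Phase 1 would grow without bound. Hence it is nonnegative, and only its zeros survive.

\paragraph{Why irrelevant weights do not survive.}
Under Assumption \ref{ass:data}, a neuron with $w_z\neq0$ acts as a neuron on $u$ with the random bias $w_0+w_z\cdot z$. Its potential is an average of the potentials of these neurons. It can therefore survive only if every one of the biases is optimal. Only a bounded number of biases can be optimal, whatever the head does.

\section{Conclusion}
In the regimes studied here, fitting the target does not clean the first layer, and the noise of SGD does. The step size, batch size and sampling scheme enter only through the clock $\kappa$, which vanishes for the full batch. For two layers, the same effect turns an initialization at which GD is a kernel method into one from which the support is learned.

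\paragraph{Limitations.}
The results are asymptotic. We give no bounds on the required width, step size or $\tau$, so Theorem \ref{theo:samples} is a statement about samples and not about computation. The corner of the activation is rounded, $\beta=0$ is excluded, and so is a null set of labels. Theorem \ref{theo:samples} requires the mean of the two labels of each input to be nearly clean. Beyond two layers we need symmetric irrelevant inputs. For heads outside Proposition \ref{prop:bounded}, Assumption \ref{ass:bounded} remains a hypothesis.

\appendix

\section{Dynamics at Infinite Width}
\label{app:flows}

We use two standard facts about subanalytic functions.
\begin{itemize}
\item \emph{Sard.} The critical values of a $C^1$ subanalytic map form a null set. This follows from the classical theorem and analytic stratification \cite{dm}.
\item \emph{\L ojasiewicz} \cite{bdl}. Let $E$ be a $C^1$ subanalytic function on a closed subanalytic $C^1$ submanifold of Euclidean space, and let $E_\infty\in\R$. On each compact subset there are $c>0$ and $\gamma<1$ such that $|\operatorname{grad}E|\ge c|E-E_\infty|^\gamma$ whenever $0<|E-E_\infty|\le c$.
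\end{itemize}

\subsection{Every state has a twin of fixed width}
The map $\Psi(a,t)=a\sigma_{\rho|a|}(t)$ is semialgebraic, $2$-homogeneous, odd in $a$, and $C^3$ away from the origin. Near a point with $a=0$ and $t\ne0$ it equals $a\sigma(t)$. Let $\Phi(\theta)$ list the entries of all $\varphi_j$ and all $D\varphi_jD\varphi_j^\top$. Then $\Phi$ is semialgebraic and $2$-homogeneous, and its derivative is Lipschitz.

The $nq$ entries of the $\varphi_j$ are linearly independent. Indeed, divide a relation $\sum_j\pi_j\cdot\varphi_j\equiv0$ by $|a|$ and let $a\to0$ in a direction $\hat a$. This gives $\sum_j(\pi_j\cdot\hat a)\sigma(w\cdot\bar x_j)\equiv0$. The terms have kinks on different hyperplanes, so all coefficients vanish. It follows that
\begin{equation}
\label{eq:full}
K\succ0\quad\text{whenever $\Theta$ has full support and all }\delta_j\ne0 .
\end{equation}

Both $F$ and $S$ are analytic functions of $(\psi,\E\Phi(\Theta))$. The $\Theta$-gradient of such a function is $\nabla(\zeta\cdot\Phi)(\Theta)$, where $\zeta$ is its derivative in the second argument. Hence \eqref{eq:fast} and \eqref{eq:slow} have locally Lipschitz vector fields, the latter on $\{K\succ0\}$. In both flows each neuron solves
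\begin{equation}
\label{eq:particle}
\dot\theta=-\nabla U_t(\theta),\qquad U_t=\zeta_t\cdot\Phi .
\end{equation}
On an interval where $\int|\zeta_t|\,dt<\infty$, the solution map of \eqref{eq:particle} is a bi-Lipschitz homeomorphism, so it preserves full support. The evolution of the law depends only on the law. By equivariance and uniqueness, the law therefore stays $\Gamma$-invariant when $y\in Y$, and then $e,p\in Y$.

Inner products between the gradients of $F_j$ and $S$ depend on $\Theta$ only through $\E\Phi$ and $\E[D\Phi D\Phi^\top]$. Let $\Lambda=(\Phi,D\Phi D\Phi^\top,|\theta|^2)$ and let $M$ be its number of entries. Let $V$ be the finite-dimensional space of networks with any $\psi$ and with neurons $(\gamma\theta_i)_{\gamma\in\Gamma,\,i\le M}$.

\begin{lemma}
\label{lem:twin}
Every invariant state has a twin in $V$ with the same $\psi$ and $\E\Lambda$. The twin has the same norm and the same $F$, $K$, $S$, $J\nabla S$ and $\|\nabla S\|$. Almost every $y\in Y$ is a regular value of $F:V\to Y$. For such $y$, $K$ is positive definite on $Y$ at every invariant state with $F=y$.
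\end{lemma}
\begin{proof}
Let $\bar\Lambda(\theta)$ be the average of $\Lambda(\gamma\theta)$ over $\Gamma$. By invariance $\E\Lambda(\Theta)=\E\bar\Lambda(\Theta)$. A mean in finite dimension lies in the convex hull of the range. So by Carath\'eodory's theorem for cones, this vector is a nonnegative combination of $M$ values of $\bar\Lambda$. Homogeneity absorbs the coefficients into the neurons, which gives the twin.

The claim on regular values is Sard's theorem. The space $V$ is the fixed space of an orthogonal action of $\Gamma$ on networks of width $M|\Gamma|$. This action preserves $S$, the loss, and $p\cdot F$ for $p\in Y$, so their gradients at points of $V$ lie in $V$. Regularity thus means that $J^*p\ne0$ for all nonzero $p\in Y$ at each point of $V\cap\{F=y\}$. Since twins share $K$, the last claim follows.
\end{proof}

\subsection{Negative potential forces growth}
\begin{lemma}
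\label{lem:escape}
Let $\Theta_t$ solve \eqref{eq:particle} with $\zeta_t$ continuous and $\zeta_t\to\zeta_\infty$. If $\Theta_0$ has full support and $\E|\Theta_t|^2$ is bounded, then $U_\infty\ge0$.
\end{lemma}
\begin{proof}
Otherwise choose a regular value $-c<0$ of $U_\infty$ on the unit sphere, above its minimum. The direction $\omega=\theta/|\theta|$ follows the spherical gradient flow of $U_t$, and $\frac d{dt}\log|\theta|=-2U_t(\omega)$. On the sphere $U_t\to U_\infty$ in $C^1$. Hence, after some time $t_0$, the quantity $U_\infty(\omega)$ strictly decreases whenever it equals $-c$, and the open cone $\{U_\infty(\omega)<-c\}$ is forward invariant. This cone has positive probability at time $t_0$. Inside it $|\theta|$ eventually grows at exponential rate at least $c$, a contradiction.
\end{proof}

\subsection{Both flows converge}
\begin{lemma}
\label{lem:flows}
Let $y$ be a regular value as in Lemma \ref{lem:twin}, and let Assumption \ref{ass:bounded} hold. Then \eqref{eq:fast} converges to a state as in Theorem \ref{theo:optimal}(i). From that state \eqref{eq:slow} exists for all time, has $K\succ0$ at each finite time, and converges to a state as in Theorem \ref{theo:optimal}(ii).
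\end{lemma}
\begin{proof}
\emph{First flow.} The loss $L=|e|^2/2n$ decreases to some $L_\infty$. The twins of the trajectory lie in a compact subset of $V$, after reducing angles modulo $2\pi$. The \L ojasiewicz inequality on $V$ therefore gives $\|\nabla L\|\ge c(L-L_\infty)^\gamma$ along the trajectory at late times. As long as $L>L_\infty$,
\[
-\tfrac d{dt}(L-L_\infty)^{1-\gamma}\ \ge\ c(1-\gamma)\|\dot\vt\| ,
\]
and if $L$ reaches $L_\infty$ the flow is stationary. So the trajectory has finite length and converges.

Here $U_t=\frac1n\sum_je_j\delta_j\cdot\varphi_j$. Its limit is nonnegative by Lemma \ref{lem:escape} and odd in $a$, so it is zero. Linear independence gives $e_j\delta_j=0$, hence $e=0$. By Lemma \ref{lem:twin}, $K$ is positive definite on $Y$ at the limit. Since $\dot e=-Ke/n$ and $e\in Y$, the residual decays exponentially. Thus $\int_0^\infty|\zeta_t|\,dt<\infty$, and the limit has full support. By \eqref{eq:full}, $K\succ0$ there.

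\emph{Second flow.} Along \eqref{eq:slow} we have $F=y$ and $\dot S=-\|G\|^2$. Also $\|G\|^2=\|\nabla S\|^2-p\cdot J\nabla S$, where $p$ is the solution in $Y$ of $Kp=J\nabla S$. So $\|G\|$ equals the norm, at the twin, of the gradient of $S$ on the manifold $V\cap\{F=y\}$. The \L ojasiewicz inequality on this manifold again gives finite length if the solution is global. On a finite interval, finite length follows from $\int\|G\|^2<\infty$. In either case the maximal solution has a limit. There $K$ is positive definite on $Y$, so $p$ and $\zeta_t$ converge.

If the maximal interval were finite, the limit would have full support. Then \eqref{eq:full} would allow us to continue the solution. So the solution is global.

By \eqref{eq:split}, $U_t=R-\sum_j\pi_j\cdot\varphi_j$ with $\pi_j=p_j\delta_j-\partial S/\partial h_j$. These vectors are constant on orbits. Lemma \ref{lem:escape} gives $U_\infty\ge0$. Finally, $G$ converges and is square integrable in time, so its limit is zero. Thus $\nabla U_\infty(\Theta_\infty)=0$, and Euler's identity gives $U_\infty(\Theta_\infty)=0$.
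\end{proof}

\section{Mini-batch SGD}
\label{app:sgd}

\begin{lemma}
\label{lem:sgd}
Fix a finite width and an initial point. Suppose that gradient flow converges to $\vt^1$ with $F=y$, and that \eqref{eq:slow} from $\vt^1$ exists on $[0,\tau]$ with $K\succ0$, where $\tau>0$. As $\eta\to0$, the SGD iterate $\vt_{\lfloor\tau/\kappa\rfloor}$ converges in probability to this solution at time $\tau$, and the limit of GD converges to $\vt^1$.
\end{lemma}
\begin{proof}
A step of SGD is
\[
\vt_{k+1}=\vt_k-\eta J_k^*\hat e_k,\qquad\hat e_k=P_ke_k+\xi_k .
\]
Here $P_k$ is the diagonal matrix of input frequencies in the batch, and $\xi_k$ collects the label noise. We have $\E P_k=I/n$, $\E\xi_k=0$ and $\operatorname{Cov}\xi_k=\lambda I$, where $\kappa=\eta^2\lambda n/4$ under both sampling schemes.

The functions $F_j$ and $|\nabla F_j|^2$ have locally Lipschitz gradients, and $\nabla^2F_j\nabla F_j=\frac12\nabla|\nabla F_j|^2$ almost everywhere. Integrating on almost every segment parallel to $\nabla F_j(\vt)$, and then using continuity, gives
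\begin{equation}
\label{eq:taylor}
\nabla F_j\big(\vt'+t\nabla F_j(\vt)\big)-\nabla F_j(\vt')=\tfrac t2\nabla|\nabla F_j|^2(\vt)+O\big(t^2+|t||\vt'-\vt|\big).
\end{equation}

\paragraph{Reaching the noise floor.}
For $t_0/\eta$ steps both algorithms follow gradient flow up to $o(1)$ in probability, by Gronwall's lemma. Take $t_0$ large. From then on we stop the process if it leaves a compact neighborhood of the solution of \eqref{eq:slow} on which $K\succeq cI$. In this neighborhood $e_{k+1}=e_k-\eta K_k\hat e_k+O(\eta^2|\hat e_k|^2)$.

For GD this gives $|e_{k+1}|\le(1-c\eta)|e_k|$. The remaining path has length $O(|e(t_0)|)$, which proves the claim on GD. Without replacement, over an epoch of $T=2n/b$ steps, $\sum\xi_k=0$ and $\sum P_k=(T/n)I$. So an epoch moves $\vt$ by $-\eta(T/n)J^*e+O(\eta^2)$, and takes $|e|$ to at most $(1-c\eta)|e|+C\eta^2$. With replacement, expanding the power and using Young's inequality gives, for each integer $l\geq1$,
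\[
\E\big[|e_{k+1}|^{2l}\mid\vt_k\big]\le(1-c\eta)|e_k|^{2l}+C_l\eta^{l+1}.
\]
In both cases the next $\eta^{-1.01}$ steps move $\vt$ by $O(|e(t_0)|)+o(1)$ in probability. After them, and up to step $\tau/\kappa$, we have $|e_k|=O(\eta)$ without replacement. With replacement we have $|e_k|\le\eta^{0.49}$ with probability $1-o(1)$, by a union bound with $l$ large.

\paragraph{Blocks.}
Let $\hat\vt=\vt-J^*K^{-1}e$ and $\Pi=I-J^*K^{-1}J$, so that $G=\Pi\nabla S$. Consider a block of $T$ steps, indexed from $0$. Write
\[
\Delta_k=\vt_k-\vt_0=-J_0^*X_k+H_k,\qquad X_k=\eta\sum_{i<k}\hat e_i,\qquad H_k=-\eta\sum_{i<k}(J_i-J_0)^*\hat e_i .
\]
Since $e_T-e_0=J_0\Delta_T+O(|\Delta_T|^2)$,
\begin{equation}
\label{eq:block}
\hat\vt_T-\hat\vt_0=\Pi_0H_T+O\big(|\Delta_T|^2+|\Delta_T||e_T|\big).
\end{equation}
We show below that the right side equals $-\kappa TG(\vt_0)+Z+o(\kappa T)$, where $Z$ is conditionally centered with variance $o(\kappa T)$, and $\kappa T\to0$. Summed over blocks, the terms $Z$ and the errors are $o(1)$ in probability. Gronwall's lemma, followed by $t_0\to\infty$, then proves the lemma. It also shows that the process is not stopped, with probability tending to one.

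\paragraph{Without replacement.}
Take one epoch as a block. Then $\Delta_T=O(\eta^2)$, so the error in \eqref{eq:block} is $O(\eta^3)$. With $\Xi_k=\sum_{i<k}\xi_i$,
\[
H_T=-\eta\sum_{k,j}\xi_{k,j}\big[\nabla F_j(\vt_0-\eta J_0^*\Xi_k)-\nabla F_j(\vt_0)\big]+O(\eta^3).
\]
Exchanging the two copies of $x_j$ changes the sign of every $\xi_{k,j}$ and fixes the other coordinates. In expectation we may therefore replace $\nabla F_j(\vt_0)$ by the first term in the bracket with $\Xi_{k,j}$ set to zero. By \eqref{eq:taylor},
\[
\E H_T=\frac{\eta^2}2\sum_j\E\Big[\sum_k\xi_{k,j}\Xi_{k,j}\Big]\nabla|\nabla F_j|^2+O(\eta^3).
\]
Since $\sum_k\xi_{k,j}=0$, the inner sum is $-\frac12\sum_k\xi_{k,j}^2$. Hence $\E H_T=-\kappa T\nabla S+O(\eta^3)$. The variance of $H_T$ is $O(\eta^4)$, as required.

\paragraph{With replacement.}
Take $T=\lfloor\eta^{-1.1}\rfloor$, so that $\kappa T\asymp\eta^{0.9}$. By Azuma's inequality, a martingale with increments $O(\eta B)$ stays $O(\eta^{0.44}B)$ during a block, except with probability smaller than any power of $\eta$. We apply this repeatedly, stopping each martingale when an earlier bound fails.

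First, $|e_k|\le\eta^{0.49}$ gives $\Delta_k=O(\eta^{0.39})$, and then $H_k=O(\eta^{0.78})$. Consequently
\[
e_k-e_0=-K_0X_k+O(\eta^{0.78}),\qquad\vt_k=\hat\vt_0+J_0^*K_0^{-1}e_k+O(\eta^{0.78}).
\]
Thus $\Delta_k=O(\eta^{0.49})$, and the error in \eqref{eq:block} is $O(\eta^{0.98})$.

Next define $\tilde e_0=e_0$ and $\tilde e_{k+1}=(I-\eta K_0/n)\tilde e_k-\eta K_0\xi_k$. Since $X_k=\eta\sum_{i<k}(e_i/n+\xi_i)+O(\eta^{0.93})$, we have
\[
e_k-\tilde e_k=-s_k+O(\eta^{0.78}),\qquad s_k=\frac\eta nK_0\sum_{i<k}(e_i-\tilde e_i).
\]
So $s_{k+1}=(I-\eta K_0/n)s_k+O(\eta^{1.78})$, which gives $e_k-\tilde e_k=O(\eta^{0.78})$. The martingale part of $H_T$ is $O(\eta^{0.93})$. Therefore
\[
H_T=\tilde H+O(\eta^{0.93}),\qquad
\tilde H=-\frac\eta n\sum_{k<T}\big[J(\hat\vt_0+J_0^*K_0^{-1}\tilde e_k)-J_0\big]^*\tilde e_k .
\]
Here we may cut $F$ off far from the trajectory, so that $J$ is globally Lipschitz. The second moment of $\tilde H$ is $O(\eta^{1.76})$, and its first $\eta^{-1.05}$ terms contribute $O(\eta^{0.93})$ to its mean.

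For the remaining $k$, the mean of $\tilde e_k$ is smaller than any power of $\eta$. By Lindeberg's theorem, $\tilde e_k/\sqrt\eta$ is asymptotically $\mathcal N(0,\frac{n\lambda}2K_0)$, uniformly in $k$ and $K_0$, and its fourth moments are bounded. We may replace the subtracted $J_0$ by $J(\hat\vt_0)$ at negligible cost in expectation. The summands, divided by $\eta$, are then locally equi-Lipschitz functions of $\tilde e_k/\sqrt\eta$ with uniformly quadratic growth. So, up to $o(\eta)$, their means can be computed with $\tilde e\sim\mathcal N(0,\frac{\eta n\lambda}2K_0)$.

For this Gaussian vector, subtracting $\tilde e_j/(K_0)_{jj}$ from the $j$th coordinate of $K_0^{-1}\tilde e$ leaves a vector independent of the coordinate $\tilde e_j$. By \eqref{eq:taylor},
\[
\E\big[\tilde e_j\nabla F_j(\hat\vt_0+J_0^*K_0^{-1}\tilde e)\big]=\tfrac{\eta n\lambda}4\nabla|\nabla F_j|^2(\vt_0)+o(\eta).
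\]
Summing over $j$ and $k$ gives $\E\tilde H=-\kappa T\nabla S+o(\kappa T)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{theo:optimal}}
Let $\vt^{\rm GD}$ and $\vt^{\rm SGD}$ be the two limits in Lemma \ref{lem:flows}. As $m\to\infty$, the empirical law of the initial $\sqrt m\,\theta_i$ converges almost surely to $\mathcal N(0,\alpha^2I)$ in Wasserstein distance. After coupling, the initial states converge in norm.

The flow \eqref{eq:fast} depends continuously on its initial state up to any time $t_0$. Near $\vt^{\rm GD}$ we have $K\succeq cI$, so a trajectory that comes close enough converges to $\{F=y\}$, with remaining length $O(|e|)$. Hence the limits of the finite-width gradient flows tend to $\vt^{\rm GD}$.

On each interval $[0,\tau]$ the infinite-width solution of \eqref{eq:slow} is a compact curve in $\{K\succ0\}$. So for large $m$ the finite-width solutions exist on $[0,\tau]$ and converge to it. Apply Lemma \ref{lem:sgd}, then let $m\to\infty$, and then $\tau\to\infty$. \qed

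\subsection{Proof of Theorem \ref{theo:deep}}
Apply Theorem \ref{theo:optimal} with the group of Assumption \ref{ass:data}. Its orbits are the sets $\{u\}\times\mathcal Z$, so $Y=\R^{\mathcal U}$. The limit of GD has full support, hence $\|\Wi\|>0$.

In the limit of SGD, the quantities $\delta_j$, $\pi_j$ and $|\bar x_j|$ depend only on $u$. Call them $\delta_u$, $\pi_u$ and $\ell_u$. Fix $(a,w_u)$, and let $P(t)$ be the value of $U$ at the neuron with $w_z=0$ and bias $t$:
\[
P(t)=\frac1{n_0}\sum_{u\in\mathcal U}\Big[|D_a\Psi^\top\delta_u|^2+\ell_u^2(\delta_u\cdot\partial_t\Psi)^2-n\,\pi_u\cdot\Psi\Big](a,\,w_u\cdot u+t).
\]
Then $P\ge0$, and for every $(w_z,w_0)$,
\[
U(a,w)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}P(w_0+w_z\cdot z).
\]
So $U(a,w)=0$ forces $P$ to vanish at every number $w_0+w_z\cdot z$.

We count the zeros of $P$. Let $s=\rho|a|$. The points $-w_u\cdot u\pm s$ cut the line into at most $2n_0+1$ intervals, and $P$ is a polynomial on each. There are two kinds of summand.
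\begin{itemize}
\item If $|w_u\cdot u+t|>s$, then $D_a\Psi=\sigma(w_u\cdot u+t)I$, while $\Psi$ is affine and $\partial_t\Psi$ is constant. Since $\beta\neq0$ and $\delta_u\ne0$, the summand has degree $2$ and a positive leading coefficient.
\item If $|w_u\cdot u+t|<s$, use that $\sigma_1$ is a polynomial of degree $6$ on $[-1,1]$, with some leading coefficient $c_6\ne0$. The coefficient of $t^6$ in $\Psi$ is $c_6\,a\,(\rho|a|)^{-5}$. In $D_a\Psi$ it is $c_6s^{-5}(I-5aa^\top/|a|^2)$, an invertible matrix. So the first term has degree $12$ and a positive leading coefficient. The other two have degree at most $10$.
\end{itemize}
Positive leading coefficients cannot cancel. Hence $P$ is a nonzero polynomial of degree at most $12$ on each interval, and it has at most $24n_0+12$ zeros in total.

Almost every neuron of the limit satisfies $U=0$, so its form $z\mapsto w_z\cdot z$ takes at most $24n_0+12$ values on $\mathcal Z$. If $\mathcal Z$ is rich, then $w_z=0$. On the hypercube, a form with $k$ nonzero coefficients takes at least $k+1$ values, which gives the bound stated after the theorem. \qed

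\subsection{Proof of Proposition \ref{prop:bounded}}
In case (ii) we have $|\delta_j|\asymp|v|$. In case (i), $\delta_j=1$ and we set $v=1$.

\paragraph{First flow.}
Initially $h=0$, so $|e(0)|$ does not depend on $\alpha$. By linear independence, the Gram matrix of the gradients of the entries of the $\varphi_j$ at $\Theta_0$ is $\alpha^2$ times a positive definite matrix. These gradients are Lipschitz. So for large $\alpha$ we have $K\succeq c\alpha^2I$ on the ball of radius $|v_0|/2$ around the initial state. In this ball $|e|$ decays at rate at least $c\alpha^2/n$, and the path has length at most $|e(0)|/(\sqrt c\,\alpha)$. For large $\alpha$ it never leaves the ball. It converges to a state with $F=y$ and $K\succ0$.

\paragraph{Second flow.}
We claim that $|D\Psi(a,t)^\top\delta|\ge c|\delta|(|a|+|t|)$. By homogeneity it suffices to show that the left side is nonzero when $(a,t)\ne0$ and $\delta\neq0$. For $a=0$ this holds because $D_a\Psi=\sigma(t)I$. For $a\ne0$, $q=1$ and $\beta>0$, it holds because $|\partial_t\Psi|\ge\beta|a|$. For $a\neq0$ and $\beta<0$, we have
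\[
D_a\Psi=\sigma_s(t)I+s\,\partial_s\sigma_s(t)\,aa^\top/|a|^2\succ0,
\]
since $\sigma_s>0$, and $\partial_s\sigma_s\ge0$ by convexity of $\sigma$.

As the $\bar x_j$ span, \eqref{eq:split} gives $S\ge c|v|^2\,\E|\Theta|^2$. The sharpness decreases along \eqref{eq:slow}, which settles case (i). In case (ii), also $S\ge\frac1n\sum_j|N(h_j)|^2$. Since $y_j=v\cdot N(h_j)$ and $y\ne0$, the norm $|v|$ is bounded below. Hence the $|\delta_j|$ are bounded below and $\E|\Theta|^2$ is bounded above. Finally, choose $y_j\ne y_k$. Then
\[
|y_j-y_k|\le C|v|\,\E|\Theta|^2\le C'S/|v| ,
\]
so $|v|$ is bounded above. \qed

\subsection{Proof of Theorem \ref{theo:samples}}
By Proposition \ref{prop:bounded} and Theorem \ref{theo:optimal} with the trivial group, SGD converges to a state that minimizes $S=\E R(\Theta)$ subject to $F=y$. We study any such minimizer. Let $\bar d=d+1$, and take $\rho_0\le1/d$.

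For a standard Gaussian input and a nonzero vector $\omega$, define
\[
A(\omega)=\E\,\sigma(\omega\cdot\bar x)^2,\qquad B(\omega)=\E\,\sigma'(\omega\cdot\bar x)^2,\qquad Q=2\sqrt{AB}.
\]
The function $Q$ is $1$-homogeneous. On unit vectors, $A$ and $B$ are continuous functions of the bias coordinate alone, with values in $[\beta^2,1]$. Let $Q^*$ be the minimum of $\int Q\,d|\nu^*|$ over the representations \eqref{eq:target}, and fix a minimizer $\nu^*$. For a signed measure $\nu$ on $\mathbb S^d$ write $f_\nu(x)=\int\sigma(\omega\cdot\bar x)\,d\nu$.

\paragraph{Concentration.}
Let $\hat\E$ denote the average over the inputs. Since $n/d\to\infty$, the following hold with probability tending to one, uniformly over unit vectors $\omega$, numbers $t$, and measures $\nu$ of total variation at most one:
\[
\hat\E\,\sigma(\omega\cdot\bar x)^2=A(\omega)+o(1),\qquad
\hat\E\,\mathbf 1_{\omega\cdot\bar x>t}=\mathbb P_{\rm Gauss}(\omega\cdot\bar x>t)+o(1),\qquad
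\E_x|f_\nu|\le\hat\E|f_\nu|+o(1).
\]
These are standard bounds \cite{ver}. The first is Bernstein's inequality on a net, extended to the sphere using the bounded empirical covariance. The second is the VC inequality for halfspaces. Both use that the marginals of the sphere converge to a Gaussian. The third follows from symmetrization and two applications of the contraction principle, which give an expected gap $O(\sqrt{d/n})$. We work on this event.

\paragraph{The sharpness of one neuron.}
Write $w=|w|\omega$. We have $R=\hat\E[(\partial_a\Psi)^2+\bar d(\partial_t\Psi)^2]$, with $\partial_a\Psi=\sigma(t)+O(\rho|a|)$ and $\partial_t\Psi=a\sigma'_{\rho|a|}(t)$. The last derivative lies in $[\beta,1]$. If $|w|\ge\sqrt\rho\,|a|$, it agrees with $\sigma'$ except where $|\omega\cdot\bar x|\le\sqrt\rho$, which is a fraction $o(1)$ of the inputs. Thus $R\ge c(|w|^2+\bar da^2)$ for all neurons, and
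\begin{equation}
\label{eq:R}
R=(1+o(1))\big(A(\omega)|w|^2+\bar dB(\omega)a^2\big)\qquad\text{if }|w|\ge\sqrt\rho\,|a| .
\end{equation}
Let $I=\big(\sqrt{A(\omega)}|w|-\sqrt{\bar dB(\omega)}|a|\big)_+^2$. For all neurons,
\begin{equation}
\label{eq:amgm}
A(\omega)|w|^2\ \le\ \sqrt{\bar d}\,Q(\omega)|a||w|+I\ \le\ (1+o(1))R .
\end{equation}
The first inequality is elementary. The second follows from \eqref{eq:R}, or, if $|w|<\sqrt\rho|a|$, from $I=0$ and $R\ge c\bar da^2$.

\paragraph{A competitor.}
Realize $\nu^*$ by neurons with $A|w|^2=\bar dBa^2$. By \eqref{eq:R}, their sharpness is $\sqrt{\bar d}\,(Q^*+o(1))$. Since $|\Psi-a\sigma(t)|\le\rho a^2$, they miss the labels $y$ by $O(\rho_0)$.

To correct this, choose $n$ vectors $w$ for which the vectors $(\sigma(w\cdot\bar x_j))_j$ form a basis of $\R^n$ and no $w\cdot\bar x_j$ vanishes. For small $\rho$, the neurons $(\pm1,w)$ are unaffected by rounding on the data. Rescaled copies of them remove the error at a cost $C\rho_0$ in sharpness. The constant and the threshold on $\rho$ depend on the inputs only through their Gram matrix. Choose $\rho_0$ below this threshold and with $C\rho_0\le1$. The minimizer then satisfies
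\begin{equation}
\label{eq:upper}
S\le\sqrt{\bar d}\,(Q^*+o(1)),\qquad\text{and hence}\qquad\E a^2=O(d^{-1/2}).
\end{equation}

\paragraph{The target is learned.}
Let $\nu$ and $\bar\nu$ be the distributions of $\omega$ in the minimizer, weighted by $a|w|$ and by $|a||w|$ respectively. By \eqref{eq:amgm} and \eqref{eq:upper}, $\int Q\,d\bar\nu\le Q^*+o(1)$, so both have bounded mass. Also $|f-f_\nu|\le\rho\,\E a^2=o(1)$ everywhere. Hence $\hat\E|f_\nu-f^*|=o(1)$, and concentration gives $\E_x|f_\nu-f^*|=o(1)$. The $L^4$ norm of $f_\nu-f^*$ is bounded, so H\"older's inequality gives $\E_x(f-f^*)^2=o(1)$.

\paragraph{The support is learned.}
We claim that
\begin{equation}
\label{eq:claim}
\int|\omega_z|^2d\bar\nu=o(1),\qquad\int Q\,d\bar\nu=Q^*+o(1),\qquad\int|\omega_u|\,d\bar\nu\ge c>0 .
\end{equation}
Take any sequence of minimizers with $d\to\infty$. Push $\nu$ and $\bar\nu$ forward under $\omega\mapsto(\omega_u,\omega_0,s)$, where $s=|\omega_z|$. The image lies in a compact set that does not depend on $d$. Pass to weak limits along a subsequence, keeping the same names. Then $|\nu|\le\bar\nu$ and $\int Q\,d\bar\nu\le Q^*$.

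Test $f_\nu-f^*$ against continuous compactly supported functions of $u$. Any $r+1$ coordinates of the sphere converge to independent Gaussians, so in the limit
\[
f^*(u)=\int\E_\zeta\,\sigma\big(v_\zeta\cdot(u,1)\big)\,d\nu,\qquad v_\zeta=(\omega_u,\ \omega_0+s\zeta),\quad\zeta\sim\mathcal N(0,1).
\]
After normalizing $v_\zeta$, this is a representation of the form \eqref{eq:target}. Therefore $Q^*\le\int\E_\zeta Q(v_\zeta)\,d\bar\nu$.

On the other hand, $\E_\zeta A(v_\zeta)=A(\omega)$ and $\E_\zeta B(v_\zeta)=B(\omega)$. By Cauchy--Schwarz, $\E_\zeta Q(v_\zeta)\le Q(\omega)$. The inequality is strict when $s>0$, because $A(v_\zeta)/B(v_\zeta)\ge\beta^2|v_\zeta|^2$ is then unbounded and so is not almost surely constant. It follows that $s=0$ holds $\bar\nu$-almost everywhere and that $\int Q\,d\bar\nu=Q^*$. Since $f^*$ is not constant, $\int|\omega_u|\,d\bar\nu>0$. These statements hold for every subsequential limit, which proves \eqref{eq:claim}.

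Now \eqref{eq:amgm}, \eqref{eq:upper} and \eqref{eq:claim} give $\E I=o(\sqrt d)$. Multiplying the first inequality in \eqref{eq:amgm} by $|\omega_z|^2$ gives
\[
\beta^2\|\Wi\|^2\le2\sqrt{\bar d}\int|\omega_z|^2d\bar\nu+\E I=o(\sqrt d).
\]
By Cauchy--Schwarz and \eqref{eq:upper}, $\|\Wr\|^2\ge\big(\int|\omega_u|\,d\bar\nu\big)^2/\,\E a^2\ge c\sqrt d$. \qed

\subsection{Proof of Proposition \ref{prop:GD}}
The first part of the proof of Proposition \ref{prop:bounded} applies to any distinct inputs and any labels. It gives $\|\Theta_t-\Theta_0\|=O(1/\alpha)$ and $\int_0^\infty|e|\,dt=O(\alpha^{-2})$, with $K\succ0$ at the limit. As in the proof of Theorem \ref{theo:optimal}, GD converges to this limit. The claim on the weights follows.

These bounds also give $\Theta_\infty-\Theta_0=J_0^*\mu+O(\alpha^{-3})$ for some $\mu\in\R^n$. Since $f=0$ initially, the limiting $f$ is within $O(\alpha^{-2})$ of the space
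\[
\mathcal V=\operatorname{span}\big\{x\mapsto\E\,\nabla\varphi(\Theta_0,x)\cdot\nabla\varphi(\Theta_0,x_j)\ :\ j\le n\big\},
\]
uniformly on the sphere. This space does not depend on $\alpha$ or $y$, and its law is rotation invariant.

Project $\mathcal V$ on the harmonics of degree at least $k$, and let $\mathcal P$ be the orthogonal projector on the image. Then $\operatorname{dist}_{L^2}(f^*,\mathcal V)^2\ge\|f^*_{\ge k}\|^2-\|\mathcal Pf^*_{\ge k}\|^2$. The operator $\E\mathcal P$ commutes with rotations and has trace at most $n$. By Schur's lemma it acts on the harmonics of degree $l\ge k$ as a scalar at most $n/D_l\le n/D_k$. This proves the inequality.

Finally, by symmetry in $z$, the function $f^*-f^*_{\ge k}$ is a polynomial in $u$ of degree less than $k$. So as $d\to\infty$, $\|f^*_{\ge k}\|$ tends to the Gaussian $L^2$ distance from $f^*$ to such polynomials. A Lipschitz function that is not affine is not a polynomial, so this distance is positive. \qed

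\end{document}
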